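# Non-reciprocal interactions and removable equilibria: a sharp threshold for erasing the complexity of a solvable model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many equilibria of a high-dimensional random dynamical system survive a small change of its equations. We study the quadratic Gaussian model of Fournier, Pacco, Ros and Urbani, spherical or confined, at zero ferromagnetic coupling and with reciprocity $\alpha\in[0,1]$. Its mean number of equilibria is $2^{N/2+o(N)}$. For $\alpha\le\alpha_c\approx0.794$ we prove that, with high probability, a disorder-dependent modification of the force, arbitrarily small in $C^1$ norm, leaves at most two equilibria. On the sphere with $N$ even it leaves none. As the modification tends to zero, the large-$N$ dynamics on bounded time intervals is unchanged. The threshold is sharp: for $\alpha>\alpha_c$, exponentially many equilibria survive every sufficiently small continuous modification, and their rate tends to the annealed complexity at marginal stability. The proof joins the removable equilibria by paths along which the force is arbitrarily small, and cancels them along these paths.

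---

Random systems with non-reciprocal interactions can be chaotic [1, 2], and they can have exponentially many equilibria. The rate of this exponential, the topological complexity, has been computed on average [3–5], shown to concentrate for interactions of high degree [6], and studied with replicas [7]. Since chaos and complexity often appear together, it is tempting to explain the first by the second [8, 9].

Fournier, Pacco, Ros and Urbani [10] tested this idea in a model where both can be computed (see also [11]). Using Dynamical Mean-Field Theory (DMFT) and the Kac–Rice formula, they found that the order parameters of the attractor differ from those of the most numerous equilibria. They also gave counterexamples to a conjectured link [8] between the complexity and the Lyapunov exponent. Yet their attractor still lies in a shell that contains exponentially many equilibria. This leaves room for a weaker link: the dynamics might require an abundance of equilibria, even if it does not reflect their statistics.

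Here we determine how far the separation between dynamics and equilibria can be pushed. Up to a critical reciprocity, we construct a system with the same mean-field dynamics and only the equilibria that topology forces. Above it, we prove that no small modification can do so. The critical value is the point $\alpha_c$ where stable equilibria appear in [10]. Complete proofs are in the Supplemental Material (SM).

**The model.** We divide the variables and forces of [10] by $\sqrt N$, set the ferromagnetic coupling $J$ to zero, and rescale so that $2g^2=1$. The random force $f:\mathbb R^N\to\mathbb R^N$ is then the centered Gaussian quadratic map with

$$\mathbb E\,f_i(x)f_j(y)=\frac1N\Big[\delta_{ij}\langle x,y\rangle^2+2\alpha\langle x,y\rangle\,y_ix_j\Big],\qquad 0\le\alpha\le1 .\tag{1}$$

It is a gradient for $\alpha=1$. On the unit sphere $\mathbb S\subset\mathbb R^N$ put $\lambda(x)=\langle x,f(x)\rangle$. The dynamics is $\dot x=F(x)$, with

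$$\begin{aligned}&\text{spherical model:}&&F(x)=f(x)-\lambda(x)x,&&x\in\mathbb S,\\ &\text{confined model:}&&F(x)=f(x)-(|x|^2-\gamma)x,&&x\in\mathbb R^N,\end{aligned}\tag{2}$$

where $\gamma>0$ is fixed. Equilibria are zeros of $F$. The nonzero equilibria of the two models are in bijection, and their mean number is $2^{N/2+o(N)}$ [3, 10]. On the sphere, the bulk of the Jacobian spectrum touches zero when $|\lambda|=\lambda_{\rm ms}$. This marginal value, the annealed complexity there, and the point where that complexity changes sign are

$$\lambda_{\rm ms}=\sqrt2(1+\alpha),\qquad \Sigma_{\rm ms}=\frac{\log2}{2}-\frac{1+\alpha}{2(1+2\alpha)},\qquad \alpha_c=\frac{1-\log2}{2\log2-1}.\tag{3}$$

We call a smooth vector field $G$ (tangent, in the spherical case) an *$\epsilon$-modification* of $F$ if

$$\sup|G-F|\le\epsilon,\qquad \sup\|\nabla G-\nabla F\|\le\epsilon,\qquad G=F\ \text{ wherever }|F|\ge\epsilon .\tag{4}$$

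The matrix norm is the operator norm. In the units of [10], the first condition bounds the root-mean-square change of the force per neuron. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, all other parameters being fixed.

**Erasing the equilibria ($\alpha\le\alpha_c$).**

**Theorem 1.** *Let $0\le\alpha\le\alpha_c$ and $\epsilon>0$. W.h.p. there is an $\epsilon$-modification $G$ of $F$ with the following equilibria.*

- *Spherical model: none if $N$ is even, and exactly one if $N$ is odd.*
- *Confined model: only the origin if $N$ is even, and the origin and one more point if $N$ is odd.*

For small $\epsilon$ these are the least numbers that degree theory allows. Zeros of opposite index can always be cancelled by a large change of the field in a thin tube. The content of the theorem is that all of them can be cancelled together by a change that is small everywhere, along with its Jacobian.

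**Equilibria that cannot be erased ($\alpha>\alpha_c$).**

**Theorem 2.** *Let $\alpha_c<\alpha\le1$, in either model.*

*(i) For every $\epsilon>0$, w.h.p. some $\epsilon$-modification of $F$ has at most $e^{N\Sigma_{\rm ms}}$ equilibria.*

*(ii) For every $\zeta>0$ there is $\epsilon>0$ such that, w.h.p., every continuous vector field $G$ with $\sup|G-F|\le\epsilon$ has at least $e^{N(\Sigma_{\rm ms}-\zeta)}$ equilibria.*

In this sense the *robust complexity*, which counts the equilibria that no small perturbation can remove, equals $\max(0,\Sigma_{\rm ms})$. It is the same for the $C^0$ and $C^1$ norms. Unlike the total complexity $\frac12\log2$, it depends on $\alpha$. Robustness of zeros is a known notion in computational topology [12]; to our knowledge it has not been determined for these random fields.

**Comparing the two dynamics.** Let $\varphi_t$ and $\tilde\varphi_t$ be the flows of $F$ and of an $\epsilon$-modification, with $\epsilon\le1$, started in a fixed ball. W.h.p. both stay in a ball on which the first two derivatives of $F$ are bounded independently of $N$ (SM, Sec. I). Gronwall's inequality, applied to the flow and to its linearization, gives

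$$|\tilde\varphi_t(x)-\varphi_t(x)|+\|D\tilde\varphi_t(x)-D\varphi_t(x)\|\le\epsilon\,e^{C(1+t)}\tag{5}$$

for all such $x$ and all $t\ge0$, with $C$ independent of $N$ and $\epsilon$.

Now let $\epsilon=\epsilon_N\to0$ slowly enough that Theorem 1 still holds. The magnetization, the correlation and response functions, and $N^{-1}\operatorname{Tr}D\varphi_t^{\mathsf T}D\varphi_t$ then have the same large-$N$ limits for the two systems. They therefore share the DMFT solution, and the maximal Lyapunov exponent when $N\to\infty$ is taken before $t\to\infty$. In particular, the chaotic mean-field solution found in [10] at $\alpha=0$ also describes a system on the sphere with no equilibrium at all. Moreover, any piece of trajectory on which $|F|\ge\epsilon$ is exactly a trajectory of $G$.

**A web of slow points.** The mechanism is that the equilibria with $|\lambda|\le\lambda_{\rm ms}$ are not separated from each other by any barrier in the force.

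**Theorem 3.** *Consider the spherical model with $0\le\alpha\le1$. For every $\eta>0$ there is $\eta'>0$ such that, w.h.p., all equilibria with $|\lambda|\le\lambda_{\rm ms}+\eta'$ lie in one path component of*

$$\Gamma_\eta=\{x\in\mathbb S:\ |F(x)|\le\eta,\ |\lambda(x)|\le\lambda_{\rm ms}+\eta\}.$$

The closest earlier indications are Kent-Dobias's calculations [13], which find other stationary points arbitrarily near an extensive saddle of a spin glass, and which probe the topology of solutions of random equations. Theorem 3 is global, and it covers every equilibrium in the stated range, including atypical ones. Its main ingredient is the following statement about $N$ random quadrics.

**Proposition 4.** *For $0\le\alpha\le1$ and $\eta>0$, w.h.p. any two points $x,y\in\mathbb S$ are joined by a path in $\mathbb S$ along which $|f|\le\max(|f(x)|,|f(y)|)+\eta$.*

To prove Theorem 3 we first move each equilibrium along soft modes of the Jacobian until $\lambda\approx0$, so that $f$ itself is small. This walk is modelled on Hessian descent [14, 15]. Proposition 4 then joins the endpoints. We prove it by a second moment over discrete Ornstein–Uhlenbeck bridges, and make it uniform in $x,y$ with Subag's device of many orthogonal replicas [16].

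A dimension-free cancellation result then turns the web into an $\epsilon$-modification. It combines Hopf's degree theorem with a flattening of the force, as in the $C^1$ removal of a single zero of index zero [17]. For Theorem 2(ii) we use a second moment in the manner of [6, 18], boosted by concentration as in [19].

**Conclusions.** At $J=0$ and $\alpha\le\alpha_c$, the mean-field dynamics of this model implies nothing about the number of equilibria of the system that produces it, even among systems $C^1$-close to the original. Above $\alpha_c$ an exponential family is protected. Our construction depends on the disorder, is not Gaussian, and gives no control on second derivatives. Whether $C^2$-small modifications suffice is open. So is the case $J>0$, where the separate ferromagnetic branches found in [10] suggest that the web can split.

### References

[1] H. Sompolinsky, A. Crisanti and H. J. Sommers, Phys. Rev. Lett. 61, 259 (1988).
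[2] L. F. Cugliandolo, J. Kurchan, P. Le Doussal and L. Peliti, Phys. Rev. Lett. 78, 350 (1997).
[3] Y. V. Fyodorov, J. Stat. Mech. (2016) 124003.
[4] X. Garcia, arXiv:1709.04021.
[5] G. Ben Arous, Y. V. Fyodorov and B. A. Khoruzhenko, PNAS 118, e2023719118 (2021).
[6] P. Kivimae, Commun. Math. Phys. 405 (2024).
[7] B. Lacroix-A-Chez-Toine, P. Le Doussal and V. Ros, arXiv:2611.08324.
[8] G. Wainrib and J. Touboul, Phys. Rev. Lett. 110, 118101 (2013).
[9] J. Stubenrauch, C. Keup, A. C. Kurth, M. Helias and A. van Meegen, arXiv:2210.07877.
[10] S. J. Fournier, A. Pacco, V. Ros and P. Urbani, arXiv:2503.20908.
[11] S. Fournier and P. Urbani, arXiv:2601.04702.
[12] H. Edelsbrunner, D. Morozov and A. Patel, Found. Comput. Math. 11 (2011); P. Franek and M. Krčál, J. ACM 62 (2015).
[13] J. Kent-Dobias, arXiv:2306.12779 and arXiv:2409.12781.
[14] E. Subag, Commun. Pure Appl. Math. 74 (2021).
[15] A. Montanari and E. Subag, arXiv:2306.13326 and arXiv:2611.28390.
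[16] E. Subag, *Free energy landscapes in spherical spin glasses*, Duke Math. J. 173 (2024).
[17] C. P. Simon and C. J. Titus, in *Dynamical Systems, Warwick 1974*, Lecture Notes in Math. 468 (1975).
[18] E. Subag, Ann. Probab. 45, 3385 (2017).
[19] A. M. Frieze, Discrete Math. 81, 171 (1990).
[20] H. H. Nguyen and S. O'Rourke, Int. Math. Res. Not. 2015, 7620.
[21] S. O'Rourke and D. Renfrew, arXiv:1309.5326.
[22] A. Sankar, D. A. Spielman and S.-H. Teng, SIAM J. Matrix Anal. Appl. 28 (2006).
[23] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009), Ch. 6.
[24] M. L. Eaton, *Group Invariance Applications in Statistics* (IMS, 1989), Ch. 7.
[25] M. W. Hirsch, *Differential Topology* (Springer, 1976), Ch. 5.

---

# Supplemental Material

Section I collects standard estimates. Section II proves Proposition 4, and Sec. III proves Theorem 3. Section IV contains the deterministic cancellation. Section V counts the equilibria beyond the marginal line, and Sec. VI assembles Theorems 1 and 2. Outside Sec. IV, $F$ is the spherical field unless stated otherwise. Singular values are ordered as $s_1\le s_2\le\cdots$. Constants $c,C>0$ never depend on $N$.

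## I. Gaussian and random matrix estimates

### A. The coupling tensor

Write $f(x)=B(x,x)$ with $B$ symmetric and bilinear, and let $T(u,v,w)=\langle u,B(v,w)\rangle$. View $T$ as a linear functional on 3-tensors that are symmetric in the last two slots. If $\mathcal S$ denotes full symmetrization, (1) reads

$$\mathbb E\,T(t)T(t')=N^{-1}\big\langle t,[(1-\alpha)I+3\alpha\mathcal S]\,t'\big\rangle .\tag{S1}$$

Thus $T$ is the image of a standard Gaussian vector under a linear map of norm at most $\sqrt{3/N}$. We use three consequences.

**(G1)** If $\Psi=\inf_a\sup_bT(t_{ab})$ with $|t_{ab}|\le\kappa$, then each of $\mathbb P(\pm(\Psi-\mathbb E\Psi)\ge s)$ is at most $e^{-Ns^2/6\kappa^2}$.

**(G2)** By a net argument, there is an absolute constant $L_0$ such that the event $\mathcal E=\{|T(u,v,w)|\le L_0\text{ for all unit }u,v,w\}$ has probability at least $1-e^{-N}$. On $\mathcal E$, the first two derivatives of both fields (2) are bounded on bounded sets, uniformly in $N$.

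**(G3)** In any orthonormal basis, entries of $T$ with different multisets of indices are independent.

For $x\in\mathbb S$ let $A(x)$ be the compression of $Df(x)$ to $x^\perp$. The covariant derivative of $F$ is $\nabla F(x)=A(x)-\lambda(x)$. At a fixed $x$, the variables $\lambda(x)\sim\mathcal N(0,(1+2\alpha)/N)$, $F(x)\sim\mathcal N(0,I/N)$ and $A=A(x)$ are independent, and

$$\mathbb E A_{ij}A_{kl}=\tfrac2N(\delta_{ik}\delta_{jl}+\alpha\,\delta_{il}\delta_{jk}).\tag{S2}$$

Almost surely all equilibria are nondegenerate [23], so by Bézout's theorem there are at most $2^{N+1}$ of them.

### B. The elliptic ensemble

The following facts hold for matrices with covariance (S2) and size $N-O(1)$.

**(R1)** The eigenvalue distribution converges to the uniform law on the ellipse with real and imaginary semi-axes $\sqrt2(1+\alpha)$ and $\sqrt2(1-\alpha)$ [20]. For $\alpha=1$ it converges to the semicircle law on the degenerate ellipse.

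**(R2)** For each $\eta>0$ there is $c>0$ such that, w.h.p., $s_1(A-z)>c$ for all $z$ at distance at least $\eta$ from the ellipse [21, Theorem 2.10].

Hence $N^{-1}\log|\det(A-\lambda)|$ converges in probability, uniformly on compact subsets of $(\lambda_{\rm ms},\infty)$, to the logarithmic potential of the limit law. As in [10], this potential is

$$\Theta(\lambda)=\tfrac12\log2+\log u+\frac{\alpha}{2u^2},\qquad \lambda=\sqrt2\,(u+\alpha/u),\quad u\ge1 .\tag{S3}$$

**(R3)** For fixed $M$ and $|\mu|\le\lambda_{\rm ms}$, $s_M(A-\mu)\to0$ in probability.

For $\alpha=1$ this is immediate from (R1). For $\alpha<1$, the matrix $A$ is the sum of a Ginibre matrix with entries of variance $2(1-\alpha)/N$ and an independent matrix. So $s_1(A-\mu)\ge N^{-2}$ w.h.p. [22]. Given $\nu>0$, (R1) provides $k\ge c_\nu N$ eigenvalues within $\nu$ of $\mu$. Weyl's product inequality gives $N^{-2M}s_M^{k-M}\le s_1\cdots s_k\le\nu^k$, so $s_M\le2\nu$ for large $N$.

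## II. Absence of barriers

### A. A determinant inequality for chains

Fix $\rho\in(0,1)$. A *chain* is a sequence $x_0,\dots,x_K$ in a Euclidean space with $\langle x_i,x_j\rangle=\rho^{|i-j|}$. Put $\phi(x)=x\otimes x$ and $\phi_j=\phi(x_j)$. For a subspace $V$ with orthogonal projection $P_V$, let $\mathcal V$ be the span of $\phi(V)$. The projection of $\phi(x)$ on $\mathcal V$ is $\phi(P_Vx)$.

For $V\ni x_0,x_K$ we define two Gram determinants:

- $D_1(V)$ is that of $x_1,\dots,x_{K-1}$ after projecting out $V$;
- $D_2(V)$ is that of $\phi_1,\dots,\phi_{K-1}$ after projecting out $\mathcal V$.

Projecting out a larger subspace can only decrease a Gram determinant. When $D_1(V)>0$, set

$$R(V)=(1+\rho^2)^K\,D_1(V)/D_2(V),\qquad a_K=\sup_V\log R(V),$$

where the supremum is also over the ambient space. Let $V_0=\operatorname{span}(x_0,x_K)$.

**Lemma S1.** *We have $R(V_0)\ge1$, and $a_K\to0$ as $K\to\infty$.*

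*Proof.* The full Gram determinant of a chain is $(1-\rho^2)^K$, and the $\phi_j$ form a chain with parameter $\rho^2$. Let $\Phi_*$ be the Gram matrix of $\phi_1,\dots,\phi_{K-1}$ after projecting out only $\phi_0$ and $\phi_K$. Then

$$D_1(V_0)=\frac{(1-\rho^2)^K}{1-\rho^{2K}},\qquad D_2(V_0)\le\det\Phi_*=\frac{(1-\rho^4)^K}{1-\rho^{4K}} .\tag{S4}$$

This gives $R(V_0)\ge1$, and so $a_K\ge0$.

Let $\xi_j=(x_j-\rho x_{j-1})/\sqrt{1-\rho^2}$. Since $x_0\in V$,

$$s:=|P_Vx_1|^2=\rho^2+(1-\rho^2)|P_V\xi_1|^2 .$$

Let primes refer to the shorter chain $x_1,\dots,x_K$, and put $V'=V+\mathbb Rx_1$. Then $D_1(V)=(1-s)D_1'(V')$ and $D_2(V)\ge(1-s^2)D_2'(V')$. By induction, $D_2>0$ whenever $D_1>0$. Furthermore,

$$\log R(V)\le\log R'(V')-\log\frac{1+s}{1+\rho^2}\le\log R'(V')-\frac{1-\rho^2}{2}|P_V\xi_1|^2 .$$

Thus $a_K$ is finite and nonincreasing, so it converges. Repeating the step $m=\lfloor K/2\rfloor$ times gives

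$$\log R(V)\le a_{K-m}-\frac{1-\rho^2}{2}\sum_{j\le m}|P_V\xi_j|^2 .$$

For each $K$ choose $V$ with $\log R(V)\ge a_K-1/K$. Since $a_{K-m}-a_K\to0$, the last sum tends to zero. Now $x_j-\rho^jx_0=\sqrt{1-\rho^2}\sum_{i\le j}\rho^{j-i}\xi_i$, so Young's convolution inequality gives

$$\sum_{j\le m}|P_Vx_j-\rho^jx_0|^2\to0 .$$

The same holds from the other end of the chain. As $\phi$ is 2-Lipschitz on the unit ball,

$$\sum_{0<j<K}\operatorname{dist}^2\big(\phi(P_Vx_j),\operatorname{span}(\phi_0,\phi_K)\big)\to0 .$$

The matrix defining $D_2(V)$ is $\Phi_*-E$, where $E\succeq0$ and $\operatorname{Tr}E$ is exactly this sum. Being a Schur complement of $(\rho^{2|i-j|})$, the matrix $\Phi_*$ has eigenvalues at least $(1-\rho^2)/(1+\rho^2)$. Hence $D_2(V)\ge(1-o(1))\det\Phi_*$. Together with $D_1(V)\le D_1(V_0)$ and (S4), this gives $R(V)\le1+o(1)$. ∎

### B. Second moment for bundles of chains

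Fix a small $\eta>0$ and put $\rho=1-\eta^2/2$, so that consecutive points of a chain are at distance $\eta$. Choose $K$ even with $\sqrt{3a_K}\le\eta/2$ and $\rho^{K/2}\le\eta$. Let $M$ be a large integer, chosen below.

Fix $x,y\in\mathbb S$ with $\langle x,y\rangle=\rho^K$, and let $P$ project on $V_0=\operatorname{span}(x,y)$. A *bundle* is a family of $M$ chains $(x^a_j)$ from $x$ to $y$ whose components in $V_0^\perp$ span mutually orthogonal subspaces. The projections $p_j=Px_j^a$ are determined by $x$ and $y$. The remaining components are fixed linear combinations of an orthonormal frame $U$ of $n=M(K-1)$ vectors in $V_0^\perp$.

Put $\tilde f(z)=f(z)-f(Pz)$. With $dU$ the Haar probability on frames and $\sigma>0$, define

$$Z=\int dU\,\exp\Big(-\frac{N}{2\sigma^2}\sum_{a=1}^M\sum_{0<j<K}|\tilde f(x_j^a)|^2\Big).$$

For unit vectors $z_1,\dots,z_k$ let $\Phi$ be the Gram matrix of the tensors $\phi(z_i)-\phi(Pz_i)$. The coordinates of $(\tilde f(z_i))_{i\le k}$ orthogonal to $V_0$ and to all the $z_i$ are i.i.d. with covariance $\Phi/N$. By (G3) they are independent of the other coordinates, which are bounded in number and have variance at most $3/N$. Therefore

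$$\mathbb E\exp\Big(-\frac N{2\sigma^2}\sum_i|\tilde f(z_i)|^2\Big)\asymp\det(I+\Phi/\sigma^2)^{-N/2},\tag{S5}$$

with constants depending only on $k$ and $\sigma$.

For one bundle, $\Phi=\Phi_1$ is block diagonal, and $\det\Phi_1=D_2(V_0)^M$. For two bundles with frames $U,U'$, write $\Phi=\Phi_{12}$. The matrix $O=U^{\mathsf T}U'$ is a corner of a Haar orthogonal matrix. It has density $c_N\det(I-O^{\mathsf T}O)^{(N-2n-3)/2}$ on $\{\|O\|<1\}$, with $c_N$ polynomially bounded [24].

Let $V_a$ be spanned by the first bundle and the first $a-1$ chains of the second. Evaluate $D_1(V_a)$ and $D_2(V_a)$ on chain $a$ of the second bundle. Then

$$\det(I-O^{\mathsf T}O)=\prod_a\frac{D_1(V_a)}{D_1(V_0)},\qquad
\Xi:=\frac{\det(I+\Phi_1/\sigma^2)^2}{\det(I+\Phi_{12}/\sigma^2)}\le\frac{(\det\Phi_1)^2}{\det\Phi_{12}}\le\prod_a\frac{D_2(V_0)}{D_2(V_a)} .$$

The first inequality says that adding independent noise decreases the mutual information of two Gaussian vectors. The second holds because $\mathcal V_a$ contains $\mathcal V_0$ and all the earlier tensors.

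By Lemma S1, $\Xi\det(I-O^{\mathsf T}O)\le e^{Ma_K}$. Since $\Xi$ is bounded independently of $N$, (S5) gives

$$\mathbb EZ^2\le e^{NMa_K/2+o(N)}(\mathbb EZ)^2 .$$

By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $e^{-NMa_K/2-o(N)}$. On this event some bundle satisfies

$$\sum_{a,j}|\tilde f(x^a_j)|^2\le n\sigma^2\log(1+\sigma^{-2})+o(1)\le\eta^2,\tag{S6}$$

provided $\sigma$ is small enough in terms of $n$ and $\eta$.

### C. Proof of Proposition 4

Define

$$\Psi(x,y)=\min_{\text{bundles}}\ \frac1M\sum_a\max_j|\tilde f(x_j^a)| .$$

The tensors $\phi(x_j^a)-\phi(p_j)$ have norm at most one and are orthogonal for different $a$. So (G1) applies with $\kappa=M^{-1/2}$. Comparing its lower tail with the probability of (S6) yields $\mathbb E\Psi\le\eta+\sqrt{3a_K}+o(1)\le2\eta$. Its upper tail then yields

$$\mathbb P(\Psi(x,y)>3\eta)\le e^{-MN\eta^2/6}.$$

The pairs with overlap $\rho^K$ have an $\eta$-net of size $(C/\eta)^{2N}$. We take $M\ge4/\eta^2$ large enough for a union bound over it. Any pair is the image of a net pair under an orthogonal map within $C\eta$ of the identity, and on $\mathcal E$ this changes $\Psi$ by at most $C\eta$.

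Thus w.h.p. every pair with overlap $\rho^K$ has a bundle in which at least $M/2$ chains satisfy $\max_j|\tilde f(x_j^a)|\le C\eta$. Call these chains good. Here and below $C$ is absolute.

For $j\le K/2$, the vector $x_j^a-\rho^jx$ is orthogonal to $x$, and its inner product with $y$ lies in $[0,\rho^{K/2}]$. Hence $|p_j-\rho^jx|\le2\eta$, and on a good chain

$$|f(x_j^a)|\le\rho^{2j}|f(x)|+C\eta .$$

The symmetric bound holds for $j\ge K/2$. Joining consecutive points by geodesics proves the proposition for pairs with overlap $\rho^K$, with error $C\eta$.

Finally let $x',y'$ be arbitrary. Take the good chains of any one pair. Their midpoints have the form $z_a=p_{K/2}+b_a$, with $|p_{K/2}|\le3\eta$, mutually orthogonal $b_a$, and $|f(z_a)|\le C\eta$. By Bessel's inequality, one of them has $\langle b_a,x'\rangle^2+\langle b_a,y'\rangle^2\le4/M\le\eta^2$. This point $z_a$ is within $C\eta$ of a point with overlap $\rho^K$ with $x'$, and likewise for $y'$. We join $x'$ to $y'$ through $z_a$. Since $\eta$ is arbitrary, the proposition follows. ∎

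## III. Soft modes and the web of slow points

### A. Soft modes exist uniformly

Put $\beta=\alpha/(1+\alpha)\le1/2$.

**Lemma S2.** *For each $\nu>0$, w.h.p. the following holds for all orthonormal $x,y$ and all $|\mu|\le\lambda_{\rm ms}$. There are two orthonormal vectors $v$, orthogonal to $x$ and $y$, each satisfying*

$$|2B(x,v)-\mu v|\le\nu,\qquad |T(y,v,v)|\le\nu,\qquad |T(x,v,v)-\beta\mu|\le\nu .\tag{S7}$$

*Proof.* It suffices to obtain (S7) with $C\nu$ in place of $\nu$. Fix $x,y,\mu$, and let $A'$ be the compression of $A(x)$ to $\{x,y\}^\perp$.

The root mean square of the $M$ smallest singular values of $A'-\mu$ is $M^{-1/2}$-Lipschitz in Hilbert–Schmidt norm. By (R3) it tends to zero in probability. Gaussian concentration shows that it is at most $\nu/2$ with probability at least $1-e^{-cMN\nu^2}$. In that case there are at least $M/2$ orthonormal vectors $v_i$, depending only on $A'$, with $|(A'-\mu)v_i|\le\nu$.

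For $v\perp x,y$ we have

$$2B(x,v)-\mu v=(A'-\mu)v+2T(x,x,v)\,x+2T(y,x,v)\,y .$$

Consider the four quantities

$$T(x,x,v),\qquad T(y,x,v),\qquad T(y,v,v),\qquad T(x,v,v)-\beta\langle v,A'v\rangle .$$

As functions of $v$, the first three are independent of $A'$ by (G3). So is the fourth. Indeed, (S1) gives covariance $2\alpha v_kv_l/N$ between $T(x,v,v)$ and $A'_{kl}$, while (S2) gives $2(1+\alpha)v_kv_l/N$ between $\langle v,A'v\rangle$ and $A'_{kl}$.

Given $A'$, these quantities are centered Gaussians of variance at most $3/N$ at each $v_i$, and by (G3) they are independent for different $i$. If all four are at most $\nu$ in absolute value, then $v_i$ satisfies (S7) with $C\nu$. For large $M$ and $N$, the probability that fewer than two $v_i$ succeed is thus at most $e^{-c'MN\nu^2}$.

Choose $M$ large enough for a union bound over a $\nu$-net of triples $(x,y,\mu)$, which has size $(C/\nu)^{2N+1}$. On $\mathcal E$ the conclusion extends from the net by small orthogonal maps, as in Sec. II C. ∎

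Taking $\nu=\eta$ and $\mu$ nearest to $\lambda(x)$, we obtain the following w.h.p. At every $x\in\Gamma_\eta$ there is a plane in $x^\perp$ on which

$$|2B(x,v)-\lambda(x)v|\le C\eta|v| .\tag{S8}$$

In particular, $s_2(\nabla F)\le C\eta$ on $\Gamma_\eta$.

### B. Proof of Theorem 3

Fix a small $\delta>0$. Work on $\mathcal E$ and on the event of Lemma S2 with $\nu=\delta^2$. All constants in this subsection are absolute.

Let $x\in\mathbb S$ have $|\lambda|\le\lambda_{\rm ms}+\sqrt\delta$, where $\lambda=\lambda(x)$. Write $F(x)=|F(x)|\,y$ with $y\perp x$ a unit vector. The number $\mu=(1-\sqrt\delta)\lambda$ satisfies $|\mu|\le\lambda_{\rm ms}$. Take $v$ as in (S7), and set $x'=c_\delta x+\delta v$ with $c_\delta=\sqrt{1-\delta^2}$. Then

$$f(x')=c_\delta^2\big(\lambda x+F(x)\big)+c_\delta\delta\mu v+\delta^2f(v)+O(\delta^3).$$

Taking the inner product with $x'$ gives

$$\lambda(x')=\lambda-\delta^2\Big[\tfrac32-(1+\beta)(1-\sqrt\delta)\Big]\lambda+O(\delta^3).$$

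The bracket lies between $\frac32\sqrt\delta$ and $\frac32$. Therefore

$$|\lambda(x')|\le(1-\delta^{5/2})|\lambda|+C_1\delta^3 .\tag{S9}$$

Next, $|F(x')|\le|f(x')-c_\delta\lambda x'|=|c_\delta^2F(x)+e|$, where

$$e=c_\delta\delta(\mu-\lambda)v+\delta^2f(v)+O(\delta^3).$$

We have $|e|=O(\delta^{3/2})$. Also $\langle F(x),e\rangle=O(\delta^3)$, because $v\perp y$ and $|T(y,v,v)|\le\delta^2$. Hence

$$|F(x')|^2\le(1-\delta^2)|F(x)|^2+C_2\delta^3 .\tag{S10}$$

Start from an equilibrium with $|\lambda|\le\lambda_{\rm ms}+\sqrt\delta$, and iterate as long as $|\lambda|\ge2C_1\sqrt\delta$. By (S9), each step lowers $|\lambda|$ by at least $C_1\delta^3$, so the walk ends. By (S10), $|F|^2\le C_2\delta$ throughout. At the endpoint $|f|\le C\sqrt\delta$.

Interpolate the steps by geodesics, and join the endpoints of different walks by Proposition 4 with error $\sqrt\delta$. Since $|F|$ and $|\lambda|$ are at most $|f|$, all these paths lie in $\Gamma_{C\sqrt\delta}$. Choosing $C\sqrt\delta\le\eta$ and $\eta'=\sqrt\delta$ proves the theorem. ∎

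## IV. Cancelling equilibria with a $C^1$-small modification

This section is deterministic.

**Proposition S3.** *For $L\ge1$ and $\epsilon\in(0,1)$ there is $\eta>0$, independent of $N$, with the following property. Let $F$ be a smooth vector field on $\mathbb S$ or $\mathbb R^N$ whose zeros are nondegenerate. Assume that $\{|F|\le1\}$ is compact and that $\|\nabla F\|,\|\nabla^2F\|\le L$ there. Let $\mathcal Z$ be a set of zeros, contained in a path-connected set $\Gamma$ on which $|F|\le\eta$ and $s_2(\nabla F)\le\eta$. Let $z_0\in\mathcal Z$.*

*Then $F$ has an $\epsilon$-modification whose zeros are those of $F$ outside $\mathcal Z$, together with $z_0$ if and only if the indices of the points of $\mathcal Z$ have nonzero sum.*

We first cancel the zeros by a possibly large change that points only in soft directions. We then multiply by an invertible matrix that almost annihilates those directions.

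### A. Choice of constants

Let $H=\nabla F\,\nabla F^{\mathsf T}$ and $\omega=\epsilon^2/128$. Fix a smooth compactly supported $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put

$$\Pi=\chi(H/\omega),\qquad\Pi'=\chi(H/4\omega).$$

Write $\chi$ as a Fourier integral and use $\|\nabla e^{i\xi H}\|\le|\xi|\,\|\nabla H\|\le2L^2|\xi|$. This gives $\|\nabla\Pi\|,\|\nabla\Pi'\|\le\Lambda$ on $\{|F|\le1\}$, for some $\Lambda\ge1$ depending only on $\epsilon$ and $L$.

Let $r_1=\epsilon/(4\Lambda)$. Choose $r<\min\{r_1,\omega/(2\Lambda L)\}$ so small that there is a smooth $\kappa:[0,\infty)\to[0,1]$ with

$$\kappa=1\text{ on }[0,r],\qquad\kappa=0\text{ on }[r_1,\infty),\qquad|u\kappa'(u)|\le\epsilon/(4L).$$

A slowly varying function of $\log u$ will do. Finally take $\eta$ with $\eta(1+2L^2/\omega)<r$.

### B. Making the force soft along the paths

For a point $x$ and a tangent vector $w$ at $x$, put $\psi=F(x)-\Pi(x)w$. Starting from $x\in\Gamma$ and $w=0$, solve

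$$\dot x=-\nabla F^{\mathsf T}\psi,\qquad\nabla_tw=\Pi\psi .$$

Along this flow,

$$\nabla_t\psi=-(H+\Pi^2)\psi-(\nabla_{\dot x}\Pi)w .$$

We have $H+\Pi^2\succeq\omega I$. While $|w|\le r$ and $|F|\le1$, the last term is at most $\Lambda Lr|\psi|\le\omega|\psi|/2$. Hence $|\psi|\le\eta e^{-\omega t/2}$. It follows that $|w|\le2\eta/\omega$, that $|F|\le|\psi|+|w|<r$, and that $x$ travels a distance at most $2L\eta/\omega$.

The solution therefore exists for all times and converges uniformly on $\Gamma$. The limit point depends continuously on the starting point, and zeros of $F$ do not move. So the image $\hat\Gamma$ is path-connected and contains $\mathcal Z$. At each of its points,

$$F=\Pi w\ \text{ for some }|w|<r,\qquad |F|<r,\qquad s_2(\nabla F)<r<\sqrt\omega .\tag{S11}$$

### C. Moving the indices

Given $p\in\hat\Gamma$, choose a threshold $\theta\in(3\omega,4\omega)$ that is not an eigenvalue of $H(p)$. Near $p$, the spectral projection $Q$ of $H$ on the eigenvalues above $\theta$ is smooth. By (S11), the bundle $E=\ker Q$ has rank $k\ge2$.

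Since $Q\Pi=0$, we have $(\nabla Q)\Pi=-Q\nabla\Pi$. At $p$ this gives

$$\nabla_v(QF)=Q\big(\nabla_vF-(\nabla_v\Pi)w\big).$$

This map is onto the range of $Q$. Indeed, as a map into that range, $Q\nabla F$ has singular values at least $\sqrt{3\omega}>\Lambda r$.

So $p$ has an open neighborhood $U\subset\{|F|<r\}$ in which $QF$ is transverse to zero and $Y=\{x\in U:QF=0\}$ is a connected $k$-dimensional manifold. We call $(U,\theta)$ a *patch*. By (S11), $\hat\Gamma\cap U\subset Y$.

*The elementary move.* Let $\tilde F$ be a smooth field with finitely many zeros such that $Q\tilde F=QF$ on $U$. Let $a\ne b$ be points of $Y$, and let $d\in\mathbb Z$. We assign index zero to points that are not zeros. We claim that, by adding a section of $E$ compactly supported in $U$, we can lower the index at $a$ by $d$ and raise the index at $b$ by $d$. All other zeros and their indices are unchanged, and $a$ or $b$ is a zero of the new field only if its new index is nonzero.

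The zeros of $\tilde F$ in $U$ are the zeros of the section $\tilde F|_Y$ of $E$. Since $k\ge2$, there is an embedded closed $k$-disc $D\subset Y$ that has $a,b$ in its interior and contains no other zero. Trivialize $E$ over $D$. By transversality of $QF$, the index of $\tilde F$ at a point of $D$ equals the local degree of $\tilde F|_D$, up to a sign that is constant on $D$.

Near $a$ and $b$, prescribe smooth sections with the required local degrees, without a zero where the degree is zero. Every integer occurs as a local degree because $k\ge2$. Near $\partial D$, keep $\tilde F$. We now apply Hopf's theorem [25]: a map from the boundary of a compact connected oriented $k$-manifold to $S^{k-1}$ extends to the manifold if and only if its degree is zero. The sum of the indices is unchanged, so our data extend smoothly over the rest of $D$ without zeros.

Extend the resulting change to a section of $E$ that is compactly supported in $U$ and vanishes on $Y\setminus D$. The component $Q\tilde F$ is unchanged, so no zero appears off $Y$. This proves the claim.

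*Ordering the moves.* Join each $z\in\mathcal Z$ to $z_0$ by a path in $\hat\Gamma$, and subdivide it so that consecutive points lie in a common patch. The formal sum

$$\sum_{z\in\mathcal Z}\operatorname{ind}(z)\,([z_0]-[z])$$

is then a finite sum of terms $d([b]-[a])$, with $a,b$ in the manifold $Y$ of some patch.

Starting from $F$, perform the corresponding moves *in order of increasing threshold $\theta$*. At every point, each earlier change lies in a spectral subspace of $H$ with threshold at most the current one. So the hypothesis $Q\tilde F=QF$ holds at each move.

We obtain a smooth field $F+h$ with exactly the zeros required by the proposition. The field $h$ is compactly supported in $\{|F|<r\}$. Since all thresholds are below $4\omega$, it satisfies $\Pi'h=h$.

### D. Flattening

Write $\kappa=\kappa(|F|)$. For $\tau\in(0,1)$ define

$$G=\big(I-(1-\tau)\kappa\Pi'\big)(F+h)=F-(1-\tau)\kappa\Pi'F+\tau h .$$

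The matrix in the first expression is positive definite, so $G$ has the same zeros as $F+h$. Also $G=F$ wherever $|F|\ge r_1$.

We have $|\kappa\Pi'F|\le r_1\le\epsilon/4$. Since $\|\Pi'\nabla F\|\le\sqrt{8\omega}$,

$$\|\nabla(\kappa\Pi'F)\|\le L\sup_u|u\kappa'(u)|+\Lambda r_1+\sqrt{8\omega}\le\tfrac34\epsilon .$$

The field $h$ does not depend on $\tau$. We choose $\tau$ so small that $\tau h$ and $\tau\nabla h$ are bounded by $\epsilon/4$. Then (4) holds. ∎

## V. Equilibria beyond the marginal line

For $\lambda\ge\lambda_{\rm ms}$ define

$$\Sigma(\lambda)=\frac12-\frac{\lambda^2}{2(1+2\alpha)}+\Theta(\lambda).$$

By (S3), $\Sigma(\lambda_{\rm ms})=\Sigma_{\rm ms}$. The function $\Sigma$ is strictly decreasing, because $\Theta'(\lambda)=1/(\sqrt2u)<\lambda/(1+2\alpha)$.

### A. Upper bound

**Lemma S4.** *For $\eta'>0$, the mean number of equilibria with $\lambda_{\rm ms}+\eta'\le|\lambda|\le L_0$ is at most $e^{N\Sigma(\lambda_{\rm ms}+\eta')+o(N)}$.*

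*Proof.* The map $x\mapsto-x$ preserves equilibria and reverses $\lambda$, so we may take $\lambda>0$. By the Kac–Rice formula [23], the mean number with $\lambda$ in an interval $I$ is

$$e^{N/2+o(N)}\int_Ie^{-N\lambda^2/2(1+2\alpha)}\,\mathbb E|\det(A-\lambda)|\,d\lambda .\tag{S12}$$

For $t>0$ put $\ell_t=\frac1{2N}\log\det[(A-\lambda)^{\mathsf T}(A-\lambda)+t^2]$. This function is $1/(tN)$-Lipschitz in the underlying standard Gaussians. Hence

$$\mathbb E|\det(A-\lambda)|\le\mathbb Ee^{N\ell_t}\le e^{N\mathbb E\ell_t+1/(2t^2)},$$

and the mean and median of $\ell_t$ differ by $o(1)$. By (R2) and (S3), w.h.p. $\ell_t\le\Theta(\lambda)+t^2/(2c^2)+o(1)$, uniformly in our range of $\lambda$. Let $N\to\infty$ and then $t\to0$. ∎

### B. Lower bound

Let $\alpha>\alpha_c$ and $\zeta>0$. Since $\Sigma_{\rm ms}>0$, we can fix $\lambda_0>\lambda_{\rm ms}$ such that

$$\Sigma_0:=\Sigma(\lambda_0)>\max(0,\Sigma_{\rm ms}-\zeta/2),\qquad\lambda_0^2\le2(1+\alpha)(1+2\alpha)\log2 .\tag{S13}$$

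Let $c_0$ be the constant of (R2) for $\lambda\ge\lambda_0$. For small $\theta>0$, call an equilibrium *gapped* if

$$\lambda\in(\lambda_0,\lambda_0+\theta),\qquad s_1(\nabla F)>c_0,\qquad\big|N^{-1}\log|\det\nabla F|-\Theta(\lambda_0)\big|<\theta .$$

Let $\mathcal N$ be the number of gapped equilibria. Constants below may depend on $\alpha$ and $\lambda_0$, but not on $\theta$.

**Lemma S5.** *For large $N$, with probability at least $e^{-C\theta N}$, the event $\mathcal E$ holds and $\mathcal N\ge e^{N(\Sigma_0-C\theta)}$.*

*Proof.* Insert the gap conditions in (S12). By (R2), (S3) and $\Theta'<1$, they hold w.h.p. for $A-\lambda$. So $\mathbb E\mathcal N=e^{N(\Sigma_0+O(\theta))}$. The same is true of $\mathbb E[\mathcal N1_{\mathcal E}]$, since $2^{N+1}\mathbb P(\mathcal E^c)\to0$.

On $\mathcal E$, distinct gapped equilibria are a fixed distance apart. They are also a fixed distance from being antipodal, because $\lambda$ is odd and Lipschitz. Their overlap $\rho$ thus satisfies $|\rho|\le\rho_0$ for a constant $\rho_0<1$. On this range the covariance of $\sqrt N(f(x),f(y))$ is uniformly nondegenerate.

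Apply the Kac–Rice formula to such pairs $(x,y)$. The exponential rate has three contributions.

1. The two determinants contribute at most $2\Theta(\lambda_0)+2\theta$.
2. The volume of pairs, together with the density at zero of the components of $f(x),f(y)$ orthogonal to $x$ and $y$, contributes
$$1+\tfrac12\log\frac{1-\rho^2}{1-\rho^4}=1-\tfrac12\log(1+\rho^2).$$
3. The four components in the plane of $x$ and $y$ contribute a Gaussian cost, which is at least the cost of any two linear combinations of them.

For the third item we use $T(x,x,x)+T(y,y,y)$ and $T(y,x,x)+T(x,y,y)$. At a gapped pair they equal $2\lambda_0$ and $2\rho\lambda_0$, up to $O(\theta)$. With $b=1+2\alpha$, their covariance is

$$\frac{2(1+\rho)}N\begin{pmatrix}b(1-\rho+\rho^2)&b\rho\\ b\rho&1+(b-2)\rho+\rho^2\end{pmatrix}.$$

Inverting this matrix gives the cost

$$\frac{\lambda_0^2}{b}\Big[1-\frac{\rho^3}{(1+\rho)(1+2\alpha\rho+\rho^2)}\Big]+O(\theta).$$

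The total rate is therefore at most $2\Sigma_0+\Delta(\rho)+O(\theta)$, where

$$\Delta(\rho)=-\frac12\log(1+\rho^2)+\frac{\lambda_0^2}{1+2\alpha}\,\frac{\rho^3}{(1+\rho)(1+2\alpha\rho+\rho^2)} .$$

We check that $\Delta\le0$. This is clear for $\rho\le0$. For $\rho>0$, use (S13) and $(1+\alpha)/(1+2\alpha\rho+\rho^2)\le2/(1+\rho)^2$ to get

$$2\Delta(\rho)\le-\log(1+\rho^2)+\Big(\frac{2\rho}{1+\rho}\Big)^3\log2 .$$

The right side vanishes at $\rho=1$. It is nonpositive on $(0,1]$ because $(1+\rho)^3\rho^{-3}\log(1+\rho^2)$ is nonincreasing there. Indeed, its logarithmic derivative is nonpositive, since

$$\frac{2\rho^2}{(1+\rho^2)\log(1+\rho^2)}\le\frac{2+\rho^2}{1+\rho^2}\le\frac3{1+\rho}.$$

The first step uses $\log(1+u)\ge2u/(2+u)$. The second is equivalent to $(1-\rho)(1-\rho+\rho^2)\ge0$.

Since $\Sigma_0>0$, the diagonal terms are negligible, and $\mathbb E[\mathcal N^21_{\mathcal E}]\le e^{N(2\Sigma_0+C\theta)}$. The Paley–Zygmund inequality concludes the proof. ∎

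## VI. Proofs of Theorems 1 and 2

### A. From the sphere to the confined model

Write $F_{\rm c}$ for the confined field. For $x\in\mathbb S$ let $r(x)$ be the positive root of $r^2-\gamma=r\lambda(x)$. It is continuous, and on $\mathcal E$ it is bounded above and below by positive constants. We have

$$F_{\rm c}(rx)=r^2F(x),\qquad DF_{\rm c}(rx)\,v=r\,[2B(x,v)-\lambda(x)v]\quad\text{for }v\perp x .\tag{S14}$$

Thus $x\mapsto r(x)x$ maps the equilibria of $F$ bijectively onto the nonzero equilibria of $F_{\rm c}$. At such a point, $DF_{\rm c}$ is block triangular with diagonal blocks $-(r^2+\gamma)$ and $r\nabla F(x)$. So nondegeneracy is preserved, and on $\mathcal E$ so is a uniform lower bound on $s_1$.

By (S8) and (S14), $|F_{\rm c}|$ and $s_2(DF_{\rm c})$ are at most $C\eta$ on the image of $\Gamma_\eta$. On $\mathcal E$, the set $\{|F_{\rm c}|\le1\}$ lies in a fixed ball, and $F_{\rm c}$ points inward on large spheres. The origin has Jacobian $\gamma I$, and hence index $+1$.

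### B. Theorems 1 and 2(i)

We may assume $\epsilon<1$. Take $\eta$ small enough for Proposition S3, allowing for the constants in (S8) and (S14). Let $\eta'$ be given by Theorem 3.

Let $\mathcal Z$ be the set of equilibria with $|\lambda|\le\lambda_{\rm ms}+\eta'$, or its image in the confined model. W.h.p. Proposition S3 applies and removes all of $\mathcal Z$ except at most one point. If $\mathcal Z$ is empty we take $G=F$.

On $\mathcal E$, every other equilibrium, apart from the origin, is counted by Lemma S4. The rate there is $\Sigma(\lambda_{\rm ms}+\eta')<\Sigma_{\rm ms}$. For $\alpha>\alpha_c$, Markov's inequality gives Theorem 2(i).

For $\alpha\le\alpha_c$ this rate is negative, so w.h.p. there are no such equilibria. By the Poincaré–Hopf theorem, the indices in $\mathcal Z$ then sum to $1-(-1)^N$ in the spherical model, and to $(-1)^N-1$ in the confined one. Both sums vanish exactly when $N$ is even. This proves Theorem 1. ∎

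### C. Theorem 2(ii)

By Lemma S5 and Gaussian isoperimetry, w.h.p. the tensor $T$ is within Hilbert–Schmidt distance $C\sqrt\theta$ of a tensor $T'$ that satisfies the event of that lemma. Let $F'$ be the field of $T'$, in either model. Then $|F-F'|\le C\sqrt\theta$ on the sphere, or on a fixed ball containing all equilibria of $F'$ together with their unit neighborhoods.

At each gapped equilibrium of $F'$, the least singular value of the Jacobian is bounded below, and the second derivatives are bounded above nearby. By Taylor's formula, these equilibria are the centers of disjoint balls of a fixed radius on whose boundaries $|F'|\ge\epsilon_1$ and $F'$ has degree $\pm1$. The constant $\epsilon_1>0$ does not depend on $\theta$ or $N$.

Choose $\theta$ so that $C\sqrt\theta<\epsilon_1/2$ and $C\theta<\zeta/2$, and put $\epsilon=\epsilon_1/2$. Any continuous $G$ with $\sup|G-F|\le\epsilon$ differs from $F'$ by less than $\epsilon_1$ on each ball. It therefore has degree $\pm1$ there, and vanishes in each of them. By (S13), there are at least $e^{N(\Sigma_{\rm ms}-\zeta)}$ such balls. ∎
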